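# On the Amplification of Edge Flows Across Cutsets in a Network Synchronization Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the standard discrete-time synchronization model, nodal responses are known to be nonincreasing along cutsets away from an input. We ask whether the flows on the edges share this pattern, when the state matrix is symmetric and positive semidefinite. They do not, and we determine the extent of the failure. In the $l_2$ sense, the flow on an edge can exceed the summed flows on a separating cutset, but only by a universal factor. We find the best such factor exactly; its numerical value is about $1.0000024$. In the $l_1$ and $l_\infty$ senses, the best factor lies between $\frac12\ln n$ and $\frac12\ln n+1.1$, where $n$ bounds the number of nodes beyond the cutset. For general $p$, it has order $\min\{p^*,\ln n\}$, where $p^*=\max\{p,p/(p-1)\}$. Implications for link saturation and link measurement errors are noted.

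## I. Introduction

Sarker and Roy [1] showed that the $l_p$ gains and frequency responses from an input to the nodal states of a synchronization model are nonincreasing along vertex cutsets. This decrescence has since been used to define propagation stability for more general networks [2]. However, the signals of concern often belong to the edges. String stability is usually posed for spacing errors [3], and it is the flows on links that meet capacity limits. Here, we ask whether an edge flow beyond a cutset can be larger than the flows which cross the cutset.

For steady flows the answer is no, by the no-gain property of resistor networks [4]. For time-varying signals, passivity does not settle the matter, since general RC circuits can have gains above unity [5]. Size-independent bounds on relative displacements are known for chains of identical masses [6], [7]. For general graphs, edge responses have been characterized through system norms of the edge agreement model [8], the local divergence [9], and recently controllability Gramians [10]. These characterizations depend on the particular network's spectrum or Gramian. A weight-independent logarithmic bound is known for the localization of static electrical flows [11]. We are not aware of earlier sharp bounds on dynamic flow gains that hold over all graphs and weights.

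Our contribution is to obtain such bounds for symmetric, positive semidefinite state matrices. The main outcome is that decrescence of flow energy fails, but by only a few parts in a million: we identify the exact constant, which is approached by networks whose phasors trace a logarithmic spiral. We also determine the worst-case $l_1$ and $l_\infty$ amplification to within an additive constant, and the $l_p$ amplification to within an absolute factor.

## II. Model and Goals

As in [1], we consider the zero-state response of a network with $n\ge2$ nodes and an input at a source node $s$:
$$X(k+1)=AX(k)+e_su(k).\tag{1}$$
The matrix $A=[a_{il}]$ is nonnegative with row sums at most $1$, and its graph is connected. **Throughout, $A$ is also assumed symmetric and positive semidefinite.** We call such a network *admissible*. Semidefiniteness holds, for instance, if all $a_{ii}\ge\frac12$. Section IV shows that neither added assumption can simply be dropped.

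The **flow** from node $i$ to node $l$ is $a_{il}(x_i-x_l)$. We label the target edge $\{1,2\}$, and write $w=a_{12}$ and $b=e_1-e_2$. The output is the flow $y(k)=wb^TX(k)$. Since $0\le b^TAb\le2-4w$, we have $w\le\frac12$. The following metrics are considered:

- The **Markov parameters** $M_s(k)=wb^TA^ke_s$. These are summable, since any eigenvector of $A$ with eigenvalue $1$ is constant.
- The **frequency response** $H_s(e^{j\Omega})$, where $H_s(z)=\sum_kM_s(k)z^{-k-1}$ and $j=\sqrt{-1}$.
- The **$l_p$ gain** $G_p(s)$ from $u$ to $y$, which is the supremum of the finite-horizon gains. Recall that $G_2(s)=\max_\Omega|H_s(e^{j\Omega})|$ and $G_p(s)\le G_1(s)=G_\infty(s)=\sum_k|M_s(k)|$.

Let $\gamma_p(n)$ be the supremum of $G_p(s)$ over all admissible networks with at most $n$ nodes, all sources, and all target edges. Our goal is to characterize $\gamma_p(n)$, and then to show that it is exactly the worst-case amplification across a cutset.

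## III. Main Results: Flow Amplification Analysis

We first use the nodal analysis of [1] to move the source onto the target edge.

**Lemma 1.** *(i) $G_p(s)\le\max\{G_p(1),G_p(2)\}$ for all $s$ and $p$. (ii) If $|z|\ge1$ and $(zI-A)x=e_1$, then $|x_i|\le|x_1|$ for all $i$.*

*Proof.* Let $C$ be a nonempty vertex set with complement $Z$. Let $A_z$ and $B$ be the $Z\times Z$ and $Z\times C$ blocks of $A$. By [1, Lemma 1], the matrices $A_z^kB$ are nonnegative, and
$$\textstyle\sum_{k\ge0}A_z^kB\mathbf 1\le\mathbf 1.\tag{2}$$
(This follows by telescoping $B\mathbf 1\le\mathbf 1-A_z\mathbf 1$.)

For (i), take $C=\{1,2\}$. By symmetry, $v(k)=wA^kb$ has entries $M_s(k)$. Since $v_Z(0)=0$, we have $v_Z(k)=\sum_{l<k}A_z^lBv_C(k-1-l)$. Thus $M_s$ is a combination of delayed copies of $M_1$ and $M_2$, with nonnegative coefficients summing to at most $1$.

For (ii), take $C=\{1\}$. Connectivity makes $A_z$ stable, so $x_Z=\sum_kz^{-k-1}A_z^kBx_1$, and (2) applies. ∎

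After relabeling, upper bounds on the gains therefore need only be proved for $s=1$.

### A. Frequency Responses and the $l_2$ Gain

The sharp constant is defined by a scalar maximization. For $\tau\in[1,3]$, let $\psi=\arctan\tau$, and let $\vartheta\in(0,\pi/2)$ be the unique solution of
$$\sin\vartheta=e^{-\Theta/\tau}\sin\psi,\qquad\text{where }\Theta=\pi+\psi+\vartheta.\tag{3}$$
Set
$$\varepsilon=\frac{e^{-\tau\Theta}}{\cos\psi},\qquad \alpha=(\tau^2-1)\cos\vartheta+2\tau\sin\vartheta,\qquad \beta=\frac{(\sin\vartheta+\tau\cos\vartheta)^2}{\sin\vartheta},$$
and $\phi=\alpha+j\beta$. These quantities are continuous in $\tau$. We define
$$\gamma^*=\max_{1\le\tau\le3}\frac{|\phi|}{|\phi-\varepsilon|}.\tag{4}$$
Numerically, $\gamma^*\approx1+2.37\times10^{-6}$. The proofs use only the bound $\gamma^*>1+2\times10^{-6}$, which follows by evaluating (4) at $\tau=1.4$ (Table I).

Three elementary facts will be needed:
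$$\psi+\vartheta<\pi/2,\qquad \beta\ge\tau^2/\sin\vartheta,\qquad \varepsilon\le\alpha\le10.\tag{5}$$
The first holds because $\sin\vartheta/\cos\psi=\tau e^{-\Theta/\tau}\le3e^{-5\pi/12}<1$. The second then follows from $\sin\vartheta+\tau\cos\vartheta=\sin(\psi+\vartheta)/\cos\psi\ge\tau$. For the third, $\alpha\le\tau^2+1$ by Cauchy–Schwarz, while $\alpha\cos\psi\ge2e^{-\Theta/\tau}\sin^2\psi\ge e^{-\tau\Theta}$. Notice that $\alpha=\varepsilon$ when $\tau=1$.

The upper bound is obtained by testing the nodal equations against a monotone vector field on the plane of phasors. The method is analogous to Michell's use of virtual displacements for trusses [12], and to the use of nonlinear test functions for Markov semigroups [13]. We write $\langle h,h'\rangle=\operatorname{Re}(\bar hh')$, and let $D$ be the closed unit disc.

**Lemma 2.** *For each $\tau\in[1,3]$, there is a map $\Phi:D\to\mathbb C$ such that, for all $h,h'\in D$:*

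*(a) $\langle\Phi(h)-\Phi(h'),h-h'\rangle\ge0$;*

*(b) $\langle\Phi(h),jh\rangle\ge0$ and $0\le\langle\Phi(h),h\rangle\le\frac{10}3\beta|h|^2$;*

*(c) $\langle\Phi(h),1-h\rangle\le\min\{\langle\varepsilon,1-h\rangle,\langle\phi,1-h\rangle\}$.*

*Proof.* Let $\nu=\tau^2$ and $\theta=2\pi-\Theta=\pi-\psi-\vartheta\in(\pi/2,\pi)$. We split $D$ into the convex sector $D_+=\{h\in D:0\le\arg h\le\theta\}$ and the sector $D_-=\{\rho e^{-j\ell}:0\le\rho\le1,\ 0\le\ell\le\Theta\}$.

**Step 1: a field on $D_+$.** Let $g(d)=(d/\sin\vartheta)^\nu$ for $0\le d\le\sin\vartheta$, and continue $g$ along its tangent line for larger $d$. Then $g$ is convex and $C^1$, with $g\le dg'\le\nu g$ and, by (5), $0\le g'\le\beta$.

For $h\in D_+$, write $e^{j\vartheta}h=\sigma+jd$, so that $d\ge0$ and $\sigma+d/\tau\ge0$. Define
$$\Psi(h)=e^{-j\vartheta}\Big[-g(d)+j\big(\tau g(d)+(\sigma+d/\tau)g'(d)\big)\Big].$$
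This field is continuous and piecewise smooth. In the coordinates $(\sigma,d)$, the symmetric part of its Jacobian is
$$\operatorname{diag}\big(0,\ (\tau+1/\tau)g'+(\sigma+d/\tau)g''\big)\succeq0.$$
Hence $\Psi$ satisfies (a) on $D_+$. It also satisfies (b), since
$$\langle\Psi,jh\rangle=(\sigma+d/\tau)(\tau g+\sigma g')\ge(\sigma+d/\tau)(\tau g-dg'/\tau)\ge0,$$
$$0\le\langle\Psi,h\rangle=(\sigma+d/\tau)(dg'-g)+(\tau+1/\tau)dg\le\tfrac{10}3|h|\,dg'\le\tfrac{10}3\beta|h|^2.$$
On the two bounding radii,
$$\Psi(\rho)=\rho^\nu\phi,\qquad\Psi(\rho e^{j\theta})=R_1(\rho)e^{j\theta},\quad\text{where }R_1(\rho)=\frac{g(\rho\sin\psi)}{\cos\psi}.$$
All nonzero values of $\Psi$ have arguments in $[\pi/2-\vartheta,\theta]$. At $h=1$ we obtain
$$\pi/2-\vartheta\le\arg\phi<\pi/2,\qquad\langle\phi,e^{-j\vartheta}\rangle=-1.\tag{6}$$

**Step 2: a correction near the radius $[0,1]$.** Let $W=\Psi-\varepsilon$, $q(h)=\langle W(h),h-1\rangle$, and $U=\{h\in D_+:q(h)<0\}$. Since $\cos\theta<0$,
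$$q(\rho e^{j\theta})=R_1(\rho)(\rho-\cos\theta)+\varepsilon(1-\rho\cos\theta)>0.$$
Consider $h\in U$. Monotonicity of $\Psi$ gives $\langle\phi-\varepsilon,h-1\rangle<0$, so $\arg(h-1)\in(\pi-\vartheta,\pi]$ by (5) and (6). As $\vartheta<\psi$, the ray from $1$ through $h$ leaves $D_+$ through the radius at angle $\theta$, where $q>0$. We can therefore choose $\hat h\in D_+\setminus\{0\}$ and $t\in(0,1)$ with
$$h=1+t(\hat h-1),\qquad q(\hat h)=0.$$
For $h\in D_+\setminus U$, we instead put $\hat h=h$ and $t=1$. In both cases, we define
$$\Phi(h)=\varepsilon+tW(\hat h).$$
For two points of $D_+$, the inner product in (a) equals
$$tt'\langle W(\hat h)-W(\hat h'),\hat h-\hat h'\rangle+t(t-t')q(\hat h)+t'(t'-t)q(\hat h').$$
Each term is nonnegative, because $q(\hat h)\ge0$, with equality if $t<1$. Thus (a) holds on $D_+$. Also,
$$\langle\Phi(h)-\varepsilon,h-1\rangle=t^2q(\hat h)\ge0\quad\text{on }D_+.\tag{7}$$

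Next we check (b) for $h\in U$. Since $q(\hat h)=0$ and $\operatorname{Im}W\ge0$, we have $W(\hat h)=-j\omega(\hat h-1)$ with $\omega\ge0$. Hence $\Phi(h)=\varepsilon-j\omega(h-1)$. Let us hold $\hat h$ fixed in this expression and vary $t$. Then $\langle\Phi(h),jh\rangle$ is concave in $t$, zero at $t=0$, and nonnegative at $t=1$. It is therefore nonnegative.

Similarly, $\langle\Phi(h),h\rangle$ is affine in $t$. Write $\Psi(\hat h)=(a+ja')\hat h$, where $0\le a\le\frac{10}3\beta$ and $a'\ge0$ by Step 1. The equation $q(\hat h)=0$ reads
$$\varepsilon(1-\operatorname{Re}\hat h)=a(\operatorname{Re}\hat h-|\hat h|^2)-a'\operatorname{Im}\hat h.$$
It implies that $\operatorname{Re}\hat h>|\hat h|^2$ and $\varepsilon\le a\operatorname{Re}\hat h$. Consequently,
$$0\le\langle\Phi(h),h\rangle=(1-t)\varepsilon+ta|\hat h|^2\le a\langle\hat h,h\rangle\le a|h|^2,$$
where the last step uses $\langle1-\hat h,\,1-t+t\hat h\rangle\ge0$.

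Finally, $\Phi(1)=\phi$. For $0\le\rho<1$, we have $\operatorname{Im}\Phi(\rho)\ge0$ and
$$\operatorname{Re}\Phi(\rho)=R_0(\rho):=\min\{\varepsilon,\alpha\rho^\nu\}.$$

**Step 3: a radial field on $D_-$.** Define $\Phi_-(\rho e^{-j\ell})=R\,e^{-j\ell}$, where
$$R=\max\big\{R_0(\rho),\ \min\{R_1(\rho),\ \varepsilon\rho^\nu e^{2\tau\ell}\}\big\}.$$
By (3), $R_1(\rho)\le\rho^\nu e^{\tau\Theta}/\cos\psi=\varepsilon\rho^\nu e^{2\tau\Theta}$. If $\rho\sin\psi\le\sin\vartheta$, equality holds, and so $R_1\ge10\rho^\nu\ge R_0$. Otherwise, $R_1\ge1/\cos\psi\ge\varepsilon\ge R_0$. Also $\varepsilon\rho^\nu\le R_0$. It follows that $R=R_0$ at $\ell=0$, and $R=R_1$ at $\ell=\Theta$. Further, $0\le R\le R_1\le3\beta\rho$, so (b) holds for $\Phi_-$.

In the polar frame, the symmetrized Jacobian of a radial field has diagonal entries $\partial_\rho R$ and $R/\rho$, and off-diagonal entry $-\partial_\ell R/(2\rho)$. It is positive semidefinite for each of $R_0$, $R_1$ and $\varepsilon\rho^\nu e^{2\tau\ell}$, in the last case because $\nu=\tau^2$. Along a segment in $D_-$ with direction $v$, the function $\langle\Phi_-,v\rangle$ is thus a continuous selection from three continuous nondecreasing functions. Hence it is nondecreasing.

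**Step 4: gluing.** Set $\Phi=\Phi_-$ on $D\setminus D_+$. The two fields agree on the radius at angle $\theta$. The difference $\Phi-\Phi_-$ is a nonnegative multiple of $j$ on $[0,1)$, and equals $\phi-\varepsilon$ at $1$. Hence $\langle\Phi-\Phi_-,v\rangle\le0$ whenever $v$ points from a point of $[0,1]$ into the lower half of $D$. It follows that $\langle\Phi,v\rangle$ is nondecreasing along every segment in $D$ with direction $v$. This proves (a).

The bound involving $\phi$ in (c) is (a) with $h'=1$. For the bound involving $\varepsilon$, follow the segment from $1$ to $h$. It starts either in $D_+$, where (7) applies, or in $D_-$, where $\Phi_-(1)=\varepsilon$. In both cases, monotonicity along the segment gives $\langle\Phi(h)-\varepsilon,h-1\rangle\ge0$. ∎

Our first main result is the sharp bound on the frequency response:

**Theorem 1.** *For every admissible network, source and target edge, $|H_s(e^{j\Omega})|\le\gamma^*$ at all frequencies. No smaller constant has this property, even for stochastic $A$. That is, $\sup_n\gamma_2(n)=\gamma^*>1$.*

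*Proof.* **Upper bound.** By Lemma 1, take $s=1$, and let $z=e^{j\Omega}$. If $\pi/4\le\Omega\le\pi$, then $z$ is at distance at least $1/\sqrt2$ from the spectrum of $A$, so $|H_1(z)|\le2w\le1$. By continuity and conjugation, it remains to consider $0<\Omega<\pi/4$.

Let $x=(zI-A)^{-1}e_1$ and $h_i=x_i/x_1$. By Lemma 1, $x_1\neq0$ and $h_i\in D$. With $\kappa_i=1-\sum_la_{il}\ge0$, the nodal equations are
$$(z-1+\kappa_i)h_i+\sum_la_{il}(h_i-h_l)=0,\qquad i\ne1.\tag{8}$$
The equation at node 1 gives $1/x_1=Y+z-1$ and
$$H_1(z)=\frac{J}{Y+z-1},\quad\text{where } J=w(1-h_2),\quad Y=\kappa_1+\sum_ia_{1i}(1-h_i).$$
Both $J$ and $Y-J$ have nonnegative real parts. Also, $|J|\le1$ and $|\operatorname{Im}J|\le\frac12$.

For any map $\Phi$, pairing (8) with $\Phi(h_i)$ and summing yields
$$\sum_{i\ne1}a_{1i}\langle\Phi(h_i),1-h_i\rangle=\sum_{1<i<l}a_{il}\langle\Phi(h_i)-\Phi(h_l),h_i-h_l\rangle+\sum_{i\ne1}\langle\Phi(h_i),(z-1+\kappa_i)h_i\rangle.\tag{9}$$
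The choice $\Phi(h)=jh$ gives $\operatorname{Im}Y=\sin\Omega\sum_{i\ne1}|h_i|^2$. Let $E=2\sin\Omega\operatorname{Im}Y\ge0$.

Now take $\Phi$ from Lemma 2. By (a) and (b), and since $1+\cos\Omega>5/3$, the right side of (9) is at least
$$-\tfrac{10}3\beta(1-\cos\Omega)\sum_{i\ne1}|h_i|^2\ge-\beta E.$$
Let $J'$ be either $J$ or $Y-J$. On the left side of (9), apply (c) with $\phi$ to the edges that contribute to $J'$, and with $\varepsilon$ to the others. Since $\kappa_1\ge0$, this gives $\langle\phi,J'\rangle+\langle\varepsilon,Y-J'\rangle\ge-\beta E$. Write $\chi_\tau=(\alpha-\varepsilon)/\beta$ and $\delta_\tau=\varepsilon/\beta$. As $\operatorname{Re}J'\ge0$, we obtain
$$\langle\chi+j,J'\rangle\ge-\delta_\tau\operatorname{Re}Y-E\qquad\text{for all }\chi\ge\chi_\tau.\tag{10}$$
Here $\chi_1=0$. Also, (3) and (5) give $\delta_1\le e^{-5\pi/2}<4\times10^{-4}$ and $\delta_3\le\sqrt{10}\,e^{-13}/9<10^{-6}$. We claim that
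$$|J|^2\le\gamma^*|J||Y|+E/2.\tag{11}$$

*Case 1: $\operatorname{Im}J>0$.* Write $J=(\chi+j)\operatorname{Im}J$, with $\chi\ge0$. For any $\tau$ with $\chi_\tau\le\chi$, apply (10) to $J'=Y-J$ and multiply by $\operatorname{Im}J$. This gives
$$|J|^2\le\frac{|\chi+\delta_\tau+j|}{|\chi+j|}\,|J||Y|+\frac E2.$$
If $\chi\le\chi_3$, choose $\tau$ with $\chi_\tau=\chi$. The ratio is then $|\phi|/|\phi-\varepsilon|\le\gamma^*$. Otherwise choose $\tau=3$, for which the ratio is at most $1+\delta_3<\gamma^*$.

*Case 2: $\operatorname{Im}J\le0$.* Apply (10) with $\tau=1$, $\chi=0$ and $J'=J$, to get $|\operatorname{Im}J|\le\delta_1\operatorname{Re}Y+E$. Since $0\le\operatorname{Re}J\le\operatorname{Re}Y$, it follows that $|J|^2\le(1+\delta_1^2)^{1/2}|J||Y|+E/2$. This also implies (11).

From (11) and $2\gamma^*|J||Y|\le|J|^2+(\gamma^*)^2|Y|^2$, we get $|J|^2\le(\gamma^*)^2|Y|^2+E$. On the other hand,
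$$|Y+z-1|^2=|Y|^2+E+2(1-\cos\Omega)(1-\operatorname{Re}Y).$$
The bound thus holds if $\operatorname{Re}Y\le1$. To finish, notice that
$$\frac{|Y|}{|Y+z-1|}=\big|e_1^T(I-A)(zI-A)^{-1}e_1\big|\le1,\tag{12}$$
because the eigenvalues of $A$ lie in $[0,1]$. If $\operatorname{Re}Y>1$, then (12) and $|J|\le1$ give $|H_1(z)|\le1$.

**Sharpness.** Fix $\tau$. We first build a chain whose phasors spiral inward from $1$, and then return to $1$ along a chord. For large $N$, let $\zeta=\exp(-(1/\tau+j)\Theta/N)$. Set $v_i=\zeta^i$ for $0\le i\le N$, and $v_{N+1}=1$. By (3), $\arg(v_N-1)=\pi-\vartheta$.

For weights $w_i>0$ to be chosen, let $J_i=w_i(v_{i-1}-v_i)$. For $1\le i\le N$, the ratio $J_i/v_i$ has argument $\psi_+=\arg(1/\zeta-1)$. The ratio $J_{i+1}/v_i$ has argument $\psi_-=\arg(1-\zeta)$ if $i<N$, and argument $\psi$ if $i=N$. Here
$$\psi_\pm=\psi\pm\frac{\Theta}{2N}+O(N^{-2}).$$
Choose $w_1$ so that $|J_1|=1$. Then choose each $w_{i+1}$ so that $J_i/v_i$ and $J_{i+1}/v_i$ have equal real parts. We obtain
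$$J_i-J_{i+1}=jm_iv_i,\qquad m_i>0,\quad i=1,\dots,N.\tag{13}$$
For $i<N$, we have $|J_{i+1}/J_i|=\cos\psi_+/\cos\psi_-=1-\tau\Theta/N+O(N^{-2})$, while $|J_{N+1}/J_N|\to1$. Hence, as $N\to\infty$,
$$J_1\to e^{j\psi},\qquad -J_{N+1}\to I_2:=e^{-\tau\Theta-j\vartheta}.$$

By (5) and (6), $\arg(e^{j\psi}+I_2)<\psi<\arg\phi<\pi/2$. So there is $m_0>0$ such that, with $I_1=e^{j\psi}+jm_0$, the sum $I_1+I_2$ is a positive multiple of $\phi$. Again by (6),
$$\langle\varepsilon,I_1\rangle+\langle\phi,I_2\rangle=\varepsilon\cos\psi-e^{-\tau\Theta}=0.$$
Therefore
$$|\phi-\varepsilon||I_1|\ge\langle\phi-\varepsilon,I_1\rangle=\langle\phi,I_1+I_2\rangle=|\phi||I_1+I_2|.\tag{14}$$

It remains to realize the chain in the model (1). Take nodes 1 and 2, together with groups $V_0,\dots,V_N$ of sizes $\lceil Tm_i\rceil$. To join two groups with a given weight, spread that weight evenly over all edges between them. Join $\{1\}$ to $\{2\}$ with weight $\frac14$, and $\{2\}$ to $V_0$ with weight $\frac18$. Join consecutive members of $\{2\},V_1,\dots,V_N,\{1\}$ with weights $\Omega Tw_1,\dots,\Omega Tw_{N+1}$. Choose the diagonal to make $A$ stochastic. For small $\Omega$ the diagonal entries exceed $\frac12$, so the network is admissible.

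At $z=e^{j\Omega}$, the phasors $h_i$ lie in $D$ and are constant on each group. Summing (8) over $V_0$, and over $V_0\cup\{2\}$, shows that they equal $1+O(\Omega)$ on these nodes. Now sum (8) over each other group, divide by $\Omega T$, and let $\Omega\to0$ and then $T\to\infty$. The equations converge to (13) with boundary values $1$. This linear system is nonsingular, since its matrix has a positive definite Hermitian part. Thus the phasor on $V_i$ converges to $v_i$, and
$$H_1(e^{j\Omega})\to\frac{J_1+jm_0}{J_1+jm_0-J_{N+1}}.$$
As $N\to\infty$, this tends to $I_1/(I_1+I_2)$. The result follows from (14), upon maximizing over $\tau$. ∎

**Remark 1.** The excess over unity requires a cycle through the target edge. If that edge is a bridge, the identity for $\operatorname{Im}Y$ can be derived for each side separately. Then $J$ and $Y-J$ both lie in the closed first quadrant, so $|J|\le|Y|$, and (12) gives $G_2(s)\le1$.

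### B. Markov Parameters and the $l_p$ Gains

The other gains behave differently, because an injected quantity can cross one edge back and forth on many time scales. The following family of trees exhibits the effect.

**Lemma 3.** *Partition the nodes into sets $S_1\ni1$ and $S_2\ni2$. Let $a_{12}=\eta^4$, attach each node $l\ge3$ of $S_i$ to node $i$ with weight $\eta^{2l}$, and choose the diagonal to make $A$ stochastic. Let $\xi_l=|S_2\cap\{1,\dots,l\}|/l$. The network is admissible for small $\eta$, and $H_1(1)=\xi_n$. Further, for $1\le l\le n$, $H_1(z)\to\xi_l$ if $\eta\to0$ while $|z-1|/\eta^{2l+1}$ stays between positive constants.*

*Proof.* For small $\eta$, the diagonal entries exceed $\frac12$. With $r=z-1$, eliminating the leaves gives
$$H_1(z)=\frac{N_2}{N_1+N_2+rN_1N_2/\eta^4},\qquad N_i=1+\sum_{m\in S_i,\ m\ge3}\frac{\eta^{2m}}{r+\eta^{2m}}.$$
The $m$th summand tends to $1$ if $m\le l$, and to $0$ otherwise. Also, $|r|/\eta^4$ tends to $0$ if $l\ge2$, and to $\infty$ if $l=1$. ∎

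The matching upper bound relies on a tradeoff between two spectral sums. Let $L=I-A$ have eigenvalues $\lambda_l\in[0,1]$ and orthonormal eigenvectors $f_l$. Put $\mu_l=e_1^Tf_l$ and $\omega_l=wb^Tf_l$, so that $\omega_l=0$ if $\lambda_l=0$, and
$$M_1(k)=\sum_l\mu_l\omega_l(1-\lambda_l)^k.\tag{15}$$
For $r>0$, define $K(r)=(rI+L)^{-1}$ and
$$P(r)=rK_{11}(r)=\sum_l\frac{r\mu_l^2}{r+\lambda_l},\qquad Q(r)=\sum_{\lambda_l>0}\frac{\omega_l^2}{\lambda_l(r+\lambda_l)}.$$

**Lemma 4.** *$P(r)Q(r)\le\frac14$ for all $r>0$.*

*Proof.* Write the Schur complement of $rI+L$ on $C=\{1,2\}$ as
$$\begin{bmatrix}c+y_1&-c\\-c&c+y_2\end{bmatrix}.$$
In the notation of Lemma 1, $c=c(r)=w+\sum_k(1+r)^{-k-1}[B^TA_z^kB]_{12}$. Thus $c\ge w$, and $c$ is nonincreasing in $r$. By (2), the row sums $y_1,y_2$ are at least $r$.

With $\Delta=y_1(c+y_2)+cy_2$, inversion gives $K_{11}=(c+y_2)/\Delta$ and
$$\mathcal R(r):=b^TK(r)b=\frac1c-\frac{y_1y_2}{c\Delta}.$$
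In particular, $\mathcal R(0^+)\le1/c(0^+)\le1/c(r)$. Since $rQ(r)=w^2(\mathcal R(0^+)-\mathcal R(r))$, we get
$$PQ\le c^2\cdot\frac{c+y_2}{\Delta}\cdot\frac{y_1y_2}{c\Delta}=\frac{y_1(c+y_2)}{\Delta}\cdot\frac{cy_2}{\Delta}\le\frac14,$$
because the last two factors sum to $1$. ∎

**Theorem 2.** *For admissible networks and all $n\ge2$,*
$$\tfrac12\ln n\le\gamma_1(n)=\gamma_\infty(n)\le\tfrac12\ln n+1.1.$$

*Proof.* In this proof, spectral sums run over $\lambda_l>0$. By (15), for any $r_0>0$,
$$G_1(1)\le\sum_l\frac{|\mu_l\omega_l|}{\lambda_l}=\int_{r_0}^\infty\sum_l\frac{|\mu_l\omega_l|}{(r+\lambda_l)^2}\,dr+\sum_l\frac{r_0|\mu_l\omega_l|}{\lambda_l(r_0+\lambda_l)}.\tag{16}$$
By Cauchy–Schwarz, the integrand is at most $\sqrt{-P'Q'}\le P'/(4P)-PQ'$. We integrate by parts, using $P(\infty)=1$, $Q(\infty)=0$ and Lemma 4. The integral in (16) is then at most
$$P(r_0)Q(r_0)+\int_{r_0}^\infty\Big(\frac{P'}{4P}+P'Q\Big)dr\le\frac14+\frac12\ln\frac1{P(r_0)}.$$

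If $A$ is stochastic, let $r_0\to0$. Then $P(r_0)\to1/n$ and the last sum in (16) vanishes, so $G_1(1)\le\frac12\ln n+\frac14$.

Otherwise $L$ is invertible, and we choose $r_0$ with $K_{11}(r_0)=K_{11}(0)/2$. By Cauchy–Schwarz, the last sum in (16) is at most
$$\big[r_0(K_{11}(0)-K_{11}(r_0))Q(r_0)\big]^{1/2}=[P(r_0)Q(r_0)]^{1/2}\le\tfrac12.$$
By Lemma 1(ii), $(1/K_{11})'=\sum_iK_{i1}^2/K_{11}^2\le n$. Integrating over $[0,r_0]$ gives $P(r_0)\ge1/(2n)$. Thus $G_1(1)\le\frac12\ln(2n)+\frac34<\frac12\ln n+1.1$.

For the lower bound, each function $z^{-k-1}$ has total variation $1$ on $[1,\infty)$. Hence $G_1(1)$ is at least the total variation of $H_1$ there. Apply Lemma 3 with $S_2$ the set of even nodes, so that $\xi_l=\lfloor l/2\rfloor/l$. We obtain
$$\gamma_1(n)\ge\sum_{l=2}^n|\xi_l-\xi_{l-1}|\ge\frac12+\sum_{l=3}^n\frac1{2l}\ge\frac12\ln n.\qquad∎$$

The transition between Theorems 1 and 2 is characterized next. Let $p^*=\max\{p,p/(p-1)\}$.

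**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that, for admissible networks, all $n\ge2$ and all $1<p<\infty$,*
$$c_1\min\{p^*,\ln n\}\le\gamma_p(n)\le c_2\min\{p^*,\ln n\}.$$

*Proof.* **Upper bound.** The logarithmic bound follows from Theorem 2. For the other bound, Cauchy–Schwarz and Lemma 4 give
$$\sum_{\lambda_l>0}|\mu_l\omega_l|\frac{\sqrt{r/\lambda_l}}{r+\lambda_l}\le\frac12.$$
Taking $r=1/k$ and using (15), we find for $k\ge1$ that
$$|M_1(k+1)-M_1(k)|\le\sum_l|\mu_l\omega_l|\lambda_le^{-k\lambda_l}\le\frac1{2k^2}\sup_{t>0}t^{3/2}(1+t)e^{-t}.$$
Extend $M_1$ by zero to negative $k$. Then $\sup_{m\ne0}\sum_{|k|\ge2|m|}|M_1(k-m)-M_1(k)|$ is bounded by an absolute constant.

We now use the Calderón–Zygmund theorem on $\mathbb Z$ [14, Ch. III]. If this supremum and the $l_2$ gain of a convolution are both at most $B_0$, then the convolution has weak type $(1,1)$ with constant $O(B_0)$. By interpolation and duality, its $l_p$ gain is $O(p^*B_0)$. Theorem 1 supplies the required $l_2$ bound.

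**Lower bound.** By duality, assume that $p\le2$. We use Bourgain's device of separated frequencies [15] to reproduce a martingale transform.

Let $m\ge1$, let $l_t=3\cdot2^t$, and apply Lemma 3 with $l_m$ nodes. Put node 3 in $S_1$. Put the nodes in $(l_{t-1},l_t]$ in $S_2$ for odd $t$, and in $S_1$ for even $t$. Then $\xi_{l_t}=\frac12-\frac16(-1)^t$.

For $t=1,\dots,m$, choose $\Omega_t$ with $\Omega_t/\eta^{2l_{m-t}+1}\in[1,2]$, such that $\Omega_1,\dots,\Omega_m,2\pi$ are rationally independent. Given a real trigonometric polynomial $F$ on the $m$-torus, apply the input $u(k)=F(k\Omega_1,\dots,k\Omega_m)$. The steady-state output has the same form, with each Fourier coefficient multiplied by the corresponding value of $H_1$. By Weyl's equidistribution theorem, $G_p(1)$ is at least the ratio of the $L^p$ norms of the two polynomials.

Now let $\eta\to0$. By Lemma 3, the multiplier of a harmonic whose last nonzero index is in position $t$ tends to $\xi_{l_{m-t}}$, where $t=0$ for the constant term. Let $F_t$ be the average of $F$ over the coordinates after the $t$th, and let $F_{-1}=0$. It follows that
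$$\gamma_p(l_m)\ge\frac{\big\|\sum_{t=0}^m(-1)^t(F_t-F_{t-1})\big\|_p}{6\|F\|_p}-\frac12,$$
with norms taken in normalized measure. By density, this holds for all nonzero real $F\in L^p$.

Take $F$ to be $2^m$ times the indicator of $[0,\pi)^m$, so that $\|F\|_p=2^{m/p^*}$. For $0\le i<m$, consider the set on which coordinate $i+1$ is the first one outside $[0,\pi)$. It has measure $2^{-i-1}$, and the sum in the numerator has modulus $|2\sum_{t=0}^i(-2)^t|\ge2^i$ there. The $L^1$ norm of the sum, and hence its $L^p$ norm, is at least $m/2$.

Therefore $\gamma_p(n)\ge m/24-1/2$ for every integer $m$ with $1\le m\le\min\{p^*,\log_2(n/3)\}$. Also $\gamma_p(n)\ge\frac12$, from the zero-frequency gain of a stochastic two-node network. These two bounds give the result. ∎

### C. Amplification Across Cutsets

We now return to the spatial pattern. A **target partition** is a vertex set $Z$ which induces a connected subgraph, contains the target edge, and excludes the source. The edges joining $Z$ to the rest of the network form a **separating edge cutset** $C$. Let $y_c$ denote the flow into $Z$ on an edge $c\in C$.

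**Theorem 4.** *Consider an admissible network and a target partition with at most $N$ vertices. For every input, every time horizon, and every $1\le p\le\infty$,*
$$\|y\|_p\le\gamma_p(N)\sum_{c\in C}\|y_c\|_p.$$
*No smaller constant is valid for all such networks and partitions, even if $C$ is required to be a single edge. In particular, the best size-independent constant for $p=2$ is $\gamma^*$.*

*Proof.* Let $\tilde A$ be the $Z\times Z$ block of $A$, with the weight of each cutset edge $c$ added to the diagonal entry of its endpoint $i(c)\in Z$. Then $\tilde A$ is admissible, and
$$X_z(k+1)=\tilde AX_z(k)+\sum_{c\in C}e_{i(c)}y_c(k).$$
The inequality follows by superposition.

For optimality, take any admissible $A$ with at most $N$ nodes and source $s$. Replace it by $A_\eta=(1-\eta)A+\eta I$. Attach a new source $s'$ to $s$, by forming
$$(A_\eta\oplus1)-\tfrac\eta2(e_s-e_{s'})(e_s-e_{s'})^T.$$
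This matrix is admissible for $0<\eta<1$. The input can assign $x_{s'}(k)$ freely for $k\ge1$, so the flow on the new edge can be any signal that vanishes at $k=0$. That flow acts as an input at $s$ to the network $A_\eta$. Letting $\eta\to0$ at a fixed horizon, and then increasing the horizon, shows that any valid constant is at least $G_p(s)$. ∎

## IV. Examples

Table I lists rounded values of the quantities in (4). The maximum occurs near $\tau=1.38$. In the corresponding near-extremal networks, the phasors turn through about $237^\circ$ along the spiral. The returning edge then carries a small flow which is slightly more than $90^\circ$ out of phase with the target flow. The two flows partly cancel at the source, which is why the target flow can exceed the input.

| $\tau$ | $\vartheta$ | $\varepsilon$ | $\alpha$ | $\beta$ | ratio in (4), minus $1$ |
|---|---|---|---|---|---|
| 1.00 | 0.01374 | 0.02748 | 0.02748 | 74.77 | $0.07\times10^{-6}$ |
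| 1.35 | 0.03819 | 0.006514 | 0.9250 | 50.40 | $2.36\times10^{-6}$ |
| 1.40 | 0.04246 | 0.005269 | 1.078 | 48.93 | $2.37\times10^{-6}$ |
| 1.45 | 0.04689 | 0.004256 | 1.237 | 47.71 | $2.31\times10^{-6}$ |
| 2.00 | 0.1018 | 0.000372 | 3.391 | 43.05 | $0.68\times10^{-6}$ |

*Table I: The quantities defining $\gamma^*$.*

Two small examples show the role of the standing assumptions. Without semidefiniteness, a symmetric stochastic two-node network has $H_1(z)=w/(z-1+2w)$, which is unbounded at $z=-1$ as $w\to1$. Without symmetry, consider the stochastic three-node line with $a_{21}=a_{23}=\frac14$ and $a_{12}=a_{32}=\eta$. A unit step at node 1 drives $a_{23}(x_2-x_3)$ to $1/(8\eta+16\eta^2)$, which is unbounded as $\eta\to0$.

## V. Applications of the Flow Amplification Analysis

### A. Link Saturation

Suppose that each link of an initially relaxed admissible network clips its flow at $\pm S$, and that inputs $u_s$ act at several nodes. By Theorem 2 and superposition, no flow is ever clipped if
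$$\sum_s\|u_s\|_\infty\le\frac{S}{\frac12\ln n+1.1}.$$
This guarantee requires no knowledge of the graph or its weights. The logarithmic margin is needed: for any amplitude above $2S/\ln n$, some tree on $n$ nodes can be driven into saturation by a single input of that amplitude.

### B. Errors in Relative Measurements

Suppose that nodes 1 and 2 of an admissible network share a measurement of $x_1-x_2$ which is corrupted by an error $v(k)$. The dynamics becomes $X(k+1)=AX(k)-wb\,v(k)$. By symmetry, the Markov parameters from $v$ to the state $x_s$ are $-M_s(k)$. Hence the zero-state response at every node satisfies
$$\|x_s\|_2\le\gamma^*\|v\|_2,\qquad\|x_s\|_\infty\le(\tfrac12\ln n+1.1)\|v\|_\infty.$$
A faulty link measurement is thus essentially never amplified in energy at any node, although its peak can be amplified logarithmically in the network size.

## VI. Conclusions

For symmetric, positive semidefinite synchronization models, edge flows obey the cutset decrescence of nodal states only up to a factor. The best factor is $\gamma^*\approx1.0000024$ for $l_2$ norms, is $\frac12\ln n+O(1)$ for $l_1$ and $l_\infty$ norms, and has order $\min\{p^*,\ln n\}$ in general. We have not determined the exact size-independent constants for $p\ne2$, or the corresponding behavior for higher-order nodal dynamics.
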